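# Data driven error certificates for the Laplace–Beltrami spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandwidth selection rule for graph Laplacians returns an estimate without saying how far it is from the truth. We determine how accurately this error can be learned from the data. The sample lies on an unknown smooth closed manifold of known dimension $d\ge3$, with known bounds on its geometry. Its density is bounded below and has smoothness $s>0$. The target is an isolated eigenspace of the weighted Laplace–Beltrami operator. We prove that the $L^2$ error of any mildly regular estimate, computed from separate data, can be estimated at the rate $n^{-2(s+\min(s,1))/(4s+d)}+n^{-1/2}$, with a factor $(\log n)^{1/4}$ on the last term when $d=4$. This rate is minimax. We deduce the optimal order of the radius of confidence balls that are valid over a class of smoothness $s_0$. They can adapt to every higher smoothness if and only if $d\le4$ and $s_0\ge d/4$. Confidence intervals for a simple eigenvalue never gain from higher smoothness.

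## 1 Introduction

Laplacian eigenmaps and spectral clustering describe a point cloud by a few eigenvectors of a graph Laplacian. Let $X_1,\dots,X_n$ be independent, with density $p$ on a $d$-dimensional submanifold $M\subset\mathbb R^m$. The unnormalized Gaussian graph Laplacian with bandwidth $h$ is
$$\hat\Delta_hf(y)=\frac1{nh^{d+2}(4\pi)^{d/2}}\sum_i e^{-\|y-X_i\|^2/4h^2}\,[f(X_i)-f(y)].$$
For smooth $p$, the operator $-\hat\Delta_h$ approximates the weighted Laplace–Beltrami operator [HAL07]
$$L_pf=-p^{-1}\operatorname{div}(p^2\nabla f).$$

Chazal, Giulini and Michel [CGM16] select $h$ by Lepski's method when $f$ is fixed. They point out that cross validation lacks an evident contrast here, and they leave the spectral problem open. To judge the selected bandwidth, they draw the risk as a function of $h$ on the sphere, where the answer is known. We ask whether such a curve can be drawn for eigenspaces when the answer is unknown, and with what precision. An oracle inequality does not settle this, because it compares the error with another unknown quantity.

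Later work gives a priori rates. García Trillos, Li and Venkatraman [GLV25] obtain $n^{-2/(d+4)}$, up to logarithms, for graph Laplacian eigenpairs. Chaubet and Divol [CD25] study closely related weighted Laplacians on a known manifold, with known smoothness $s\ge2$. For $d\geq3$ they find the minimax rates $n^{-(s+1)/(2s+d)}$ for eigenspaces and $n^{-4s/(4s+d)}+n^{-1/2}$ for eigenvalues. The limit theorems of [LGLS25, BP26] and the bounds of [Div26] describe fluctuations around an expectation or a population quantity at the same bandwidth. They do not measure the bias.

In this paper we construct a contrast for eigenspaces and prove that it estimates the full error with optimal precision (Theorem 3.1). We obtain the minimax rate for eigenspaces for every $s>0$ on an unknown manifold (Theorem 3.2), including a second regime for rough densities. We then determine the optimal size of adaptive confidence sets for eigenspaces and for simple eigenvalues (Theorems 3.3 and 3.5).

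Two effects produce the rates. An oscillation of $p$ with amplitude $a$ and frequency $N$ moves an eigenfunction by $a/N$ at first order. It also changes the effective conductivity of the manifold, which moves the eigenfunction by $a^2$ however large $N$ is. The second effect is familiar from small amplitude homogenization [Tar90]. It dominates when $s<1$.

Building confidence sets by estimating a loss on separate data is due, in general form, to Robins and van der Vaart [RV06]; see also [HL02, BN13]. The closest result is that of Deo and Randrianarisoa [DR23] on densities in Wasserstein distance. They found the critical dimension four, and our range of adaptation agrees with theirs when $s_0\ge1$. Our corrections follow the Taylor expansion method for scalar functionals [BM95, KP96, CD25], with independent subsamples as in [KL23]. The new step is to truncate these corrections differently at each frequency of the eigenfunction. The lower bounds use Ingster's mixtures [IS03].

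Section 2 describes the procedure and Section 3 states the results. Section 4 gives the main steps of the proof, which the appendices complete. Sections 5 and 6 contain an illustration and a discussion.

## 2 A procedure for estimating the error

Fix $d\ge3$. Let $\mathcal M$ be the class of smooth compact connected $d$-dimensional submanifolds of $\mathbb R^m$, without boundary, that lie in a given ball, have reach at least a given constant, and satisfy a given bound on each covariant derivative of the second fundamental form. Every smooth closed connected submanifold belongs to such a class. The class is known and $M$ is not.

Write $\mu$ for the volume measure and $\Delta=-\operatorname{div}\nabla$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $K\geq1$, set $S_K=\vartheta(\sqrt\Delta/K)$. The Hölder–Zygmund norm is
$$\|g\|_{\mathcal C^s}=\|g\|_\infty+\sup_{K\ge1}K^s\|g-S_Kg\|_\infty .$$
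For $N=1,2,4,\dots$, let $Q_N$ be the spectral projector onto $N\le\sqrt{1+\Delta}<2N$. Sums involving $Q_N$ run over these dyadic values.

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $L_p$, and fix $k,\kappa\ge1$. The target $E=E(p)$ is the span of the eigenfunctions for $\lambda_k,\dots,\lambda_{k+\kappa-1}$. The model $\mathcal P(s,R)$ consists of the pairs $(M,p)$ with $M\in\mathcal M$ and
$$\|p\|_{\mathcal C^s}\le R,\qquad p\ge\frac1R,\qquad \lambda_k-\lambda_{k-1}\ge\frac1R,\qquad\lambda_{k+\kappa}-\lambda_{k+\kappa-1}\ge\frac1R. \tag{1}$$
We call $(M,p_0)$ a *smooth interior point* if $p_0\in C^\infty$ and these inequalities are strict.

For $\kappa$-dimensional subspaces of $L^2(M,\mu)$ with orthogonal projectors $\Pi_V$ and $\Pi_{V'}$, put
$$\operatorname{dist}(V,V')=\|\Pi_V-\Pi_{V'}\|_{HS},\qquad \ell(V)=\operatorname{dist}(V,E)\le\sqrt{2\kappa}.$$
Since $M$ is unknown, a candidate $V$ is given by $\kappa$ functions on $\mathbb R^m$. It is *admissible* if their sup norms and Lipschitz constants are at most $n^A$, and their Gram matrix in $L^2(M,\mu)$ is at least $n^{-A}I$. The exponent $A$ is fixed but arbitrary.

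All statements hold for $n$ large enough. Constants in $\lesssim$ depend only on the fixed parameters of the statement and, in lower bounds, on $(M,p_0)$.

### 2.1 Expansion around a pilot density

We cut the sample into fifteen equal blocks. This affects only constants, so we write $n$ for the block size. One block is used to fit a manifold, onto which the other points are projected. By Lemma G.1 below, we may then proceed as though $M$ were known.

Two frequencies govern estimation and testing respectively:
$$N_e=n^{1/(2s+d)},\qquad N_t=n^{2/(4s+d)}.$$
Let $P_0$ be the empirical measure of a new block. The pilot density is $\hat p=S_KP_0$, with $K=(n/\log n)^{1/(2s+d)}$.

Let $e_1,\dots,e_\kappa$ be an orthonormal basis of $E(\hat p)$ in $L^2(\mu)$. For $f\in(E(\hat p)^\perp)^\kappa$, let $\Psi(f)$ be the orthogonal projector onto the span of the $e_b+f_b$. For small $\delta$, there is a unique $F(\delta)$ such that
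$$\Pi_{E(\hat p+\delta)}=\Psi(F(\delta)),\qquad F(\delta)=\sum_{j\ge1}T_j(\delta,\dots,\delta).$$
The symmetric multilinear maps $T_j$ are determined by $\hat p$ (Lemma A.1). If $\hat p$ is not positive, or its eigenspace is not isolated, all estimates below receive an arbitrary default value in their range.

Take three more blocks, with empirical measures $P_1,P_2,P_3$, and set $\xi^i_K=S_K(P_i-\hat p\,\mu)$. Define $U_1=T_1(\xi^1_{n^2})$ and
$$U_j(K)=T_j\big(j\xi^1_{n^2}-(j-1)\xi^1_K,\ \xi^2_K,\dots,\xi^j_K\big),\qquad j=2,3.$$
Given $\bar N$ and $\gamma$, put $K_N=N_tN^{-\gamma}$ and $K_N'=(K_Nn^{1/d})^{1/2}$. Let
$$f[\bar N,\gamma]=\Pi_{E(\hat p)^\perp}\sum_{N\le\bar N}Q_N\big(U_1+U_2(K_N)+U_3(K'_N)\big). \tag{2}$$
We use two tunings:
$$\hat f=f\Big[N_e,\frac d{4s+d}\Big],\qquad \tilde f=f\Big[N_t,\frac12-\frac1d\Big].$$
The first balances bias and variance. We denote the range of $\Psi(\hat f)$ by $\hat E_s$. The second deliberately overfits.

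### 2.2 The contrast

Compute $\hat f$ and two copies $\tilde f^{(1)},\tilde f^{(2)}$ on disjoint triples of blocks, with the same pilot. Set
$$\tilde\Pi^{(i)}=\Psi(\hat f)+D\Psi(\hat f)[\tilde f^{(i)}-\hat f].$$
The estimated error of a candidate $V$ is defined by
$$\hat\ell_s(V)^2=\min\Big\{2\kappa,\ \big[\langle\Pi_V-\tilde\Pi^{(1)},\Pi_V-\tilde\Pi^{(2)}\rangle_{HS}\big]_+\Big\}. \tag{3}$$
It does not depend on $R$ and has no penalty constant to calibrate.

## 3 Results

Write $r_n(s)=n^{-(s+1)/(2s+d)}$ and
$$\tau_n(s)=n^{-\frac{2(s+\min(s,1))}{4s+d}}+\begin{cases}n^{-1/2}&\text{if } d\ne4,\\ n^{-1/2}(\log n)^{1/4}&\text{if } d=4.\end{cases}$$

**Theorem 3.1.** *Let $s>0$ and $(M,p)\in\mathcal P(s,R)$. For every finite family $\mathcal V$ of admissible candidates, chosen independently of the sample,*
$$\mathbb E\max_{V\in\mathcal V}|\hat\ell_s(V)-\ell(V)|\lesssim|\mathcal V|^{1/2}\,\tau_n(s).$$
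*Conversely, let $(M,p_0)$ be a smooth interior point and $V=E(p_0)$. Every estimator of $\ell(V)$ has maximal mean absolute error $\gtrsim\tau_n(s)$ over the densities on $M$ in the model, even if $M$ is known.*

This precision should be compared with the rate for estimating $E$ itself.

**Theorem 3.2.** *For every $s>0$, uniformly over $\mathcal P(s,R)$,*
$$\mathbb E\,\ell(\hat E_s)\lesssim r_n(s)+n^{-4s/(4s+d)}.$$
*If the model has a smooth interior point, this rate is minimax.*

So the error is strictly easier to estimate than the eigenspace exactly when $4s^2+(3d-4)s>d$.

A *certificate* is a pair $(\hat V,\hat\rho)$ computed from the sample. It is *honest* on a model if $\mathbb P(\ell(\hat V)\le\hat\rho)\ge1-\alpha$ throughout that model.

**Theorem 3.3.** *Fix $s_0>0$, $R_0$ and $\alpha\in(0,1/2)$.*

*(i) There is one certificate, honest on $\mathcal P(s_0,R_0)$, such that for every $s\ge s_0$ and every $R$,*
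$$\sup_{\mathcal P(s_0,R_0)\cap\mathcal P(s,R)}\mathbb E\hat\rho\lesssim r_n(s)+\tau_n(s_0).$$

*(ii) Every certificate honest on $\mathcal P(s_0,R_0)$ has $\mathbb E\hat\rho\gtrsim\tau_n(s_0)$ at every smooth interior point. If the two models have a common smooth interior point, the order in (i) cannot be improved.*

The cost $\tau_n(s_0)$ is therefore paid even when the density is infinitely smooth. Put $\sigma_0=\min(s_0,1)$ and
$$\bar s=\max\Big\{s_0,\ \frac{2d(s_0+\sigma_0)-4s_0-d}{d-4\sigma_0}\Big\}\quad\text{if }d>4\sigma_0,\qquad\bar s=\infty\quad\text{otherwise}.$$
Comparing the exponents in Theorems 3.2 and 3.3 gives the range of adaptation.

**Corollary 3.4.** *Let $s>s_0$, and assume that the two models have a common smooth interior point. A certificate honest on $\mathcal P(s_0,R_0)$ can have expected radius of the minimax order on their intersection if and only if $s\le\bar s$. This condition holds for all $s$ if and only if $d\le4$ and $s_0\ge d/4$. It holds for no $s>s_0$ if and only if $4s_0^2+(3d-4)s_0\le d$.*

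Eigenvalues behave differently.

**Theorem 3.5.** *Let $\kappa=1$, $s_0>0$ and $\alpha\in(0,1/2)$. There is a confidence interval for $\lambda_k$, of level $1-\alpha$ on $\mathcal P(s_0,R_0)$, whose length is $\lesssim n^{-4s_0/(4s_0+d)}+n^{-1/2}$. Every interval of this level has expected length at least of this order at every smooth interior point.*

## 4 Sketch of the proof of Theorem 3.1

The theorem follows from two propositions, proved in Sections A.2 and A.4. Write $f=F(p-\hat p)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)^\kappa$.

**Proposition 4.1.** *With probability $1-O(n^{-10})$, the following hold conditionally on the pilot.*

*(i) $\mathbb E\|\hat f-f\|^2\lesssim N_e^{-2s-2}+N_t^{-4s}$. This remains true if all cut-off frequencies are changed by bounded factors.*

*(ii) $\|\mathbb E\tilde f-f\|\lesssim\tau_n(s)$ and $\|\operatorname{Cov}\tilde f\|_{HS}\lesssim\tau_n(s)^2$.*

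**Proposition 4.2.** *Let $(M,p_0)$ be a smooth interior point of $\mathcal P(s,R)$, and let $t>0$. There is a prior on densities on $M$ in the model whose mixture law is within total variation $t$ of the law of the sample under $p_0$, and under which*
$$\operatorname{dist}(E(p),E(p_0))\gtrsim\tau_n(s)$$
*with probability $1-o(1)$. If $\kappa=1$, there is also such a prior for the separation*
$$|\lambda_k(p)-\lambda_k(p_0)|\gtrsim n^{-4s/(4s+d)}+n^{-1/2}.$$

The first two derivatives of $\Psi$ are bounded everywhere. Indeed, let $W:\mathbb R^\kappa\to L^2$ have columns $e_b+f_b$. Then $W^*W\ge I$, so $W^+=(W^*W)^{-1}W^*$ and its derivative are bounded. Moreover, $D\Psi[\dot W]$ is $(I-\Psi)\dot WW^+$ plus its adjoint. Since $\|D\Psi(0)g\|_{HS}=\sqrt2\|g\|$, the map $\Psi$ is also bi-Lipschitz near $0$.

In particular, Proposition 4.1(i) gives the upper bound of Theorem 3.2. The exceptional events are negligible because the losses are bounded.

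Now condition on $\hat p$ and $\hat f$, and write $\tilde\Pi^{(i)}=\bar\Pi+Z_i$. The $Z_i$ are independent and centered, with a common covariance $\Sigma$ such that $\|\Sigma\|_{HS}\lesssim\tau_n(s)^2$. Taylor's formula gives
$$\|\bar\Pi-\Pi_E\|_{HS}\lesssim\tau_n(s)+\|\hat f-f\|^2.$$
The last term has expectation $\lesssim\tau_n(s)$, because $N_e^2\ge N_t$.

For $a\ge0$ and real $x,y$, we have
$$\big|[a^2-ax+y]_+^{1/2}-a\big|\le|x|+|y|^{1/2}.$$
Let $e_V$ be the unit vector in the direction of $\Pi_V-\bar\Pi$. Then
$$|\hat\ell_s(V)-\ell(V)|\le\|\bar\Pi-\Pi_E\|_{HS}+|\langle e_V,Z_1+Z_2\rangle|+|\langle Z_1,Z_2\rangle|^{1/2}.$$
Here $\mathbb E\langle Z_1,Z_2\rangle^2=\|\Sigma\|_{HS}^2$ and $\mathbb E\langle e_V,Z_i\rangle^2\le\|\Sigma\|_{HS}$. Bounding the maximum over $V$ by the square root of the sum of squares proves the upper bound.

For the lower bound, an estimator of $\ell(E(p_0))$ with risk at most a small multiple of $\tau_n(s)$ would distinguish $p_0$ from the mixture in Proposition 4.2. This is impossible when $t=1/4$. ∎

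## 5 Illustration

### 5.1 The error curve of the graph Laplacian

Take the grid of [CGM16],
$$\mathcal H=\{e^{-j}:\lceil\log\log n\rceil\le j\le\lfloor\log n\rfloor\}.$$
On a separate estimation sample, compute the relevant eigenvectors of $-\hat\Delta_h$ and extend them to $\mathbb R^m$. Let $V_h$ be their span, and suppose these extensions are admissible. By Theorem 3.1, with probability at least $1-\alpha$,
$$\max_{h\in\mathcal H}|\hat\ell_s(V_h)-\ell(V_h)|\le C\alpha^{-1}\sqrt{\log n}\ \tau_n(s).$$
This is a confidence band for the whole realized error curve. On the same event, the minimizer of $\hat\ell_s(V_h)$ has error within twice this bound of $\min_h\ell(V_h)$.

Divol [Div26] expects eigenvector fluctuations of order $h/\sqrt{nh^d}$. Balancing them against a bias $h^2$ suggests $n^{-2/(d+2)}$ as a benchmark; our results do not rely on this prediction. In every dimension $d\ge3$, we have $\tau_n(s)=o(n^{-2/(d+2)})$ if and only if $s>1/2$.

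### 5.2 On the sphere

The uniform law on $\mathbb S^d$, with any nonconstant full eigenspace, is a smooth interior point for suitable $\mathcal M$ and large $R_0,R$. The lower bounds therefore apply to it. The table gives the limit $\bar s$ of adaptation.

| | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=10$ |
|---|---|---|---|---|---|
| $s_0=1/4$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| $s_0=1/2$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $s_0=1$ | $\infty$ | $\infty$ | $11$ | $7$ | $13/3$ |
| $s_0=2$ | $\infty$ | $\infty$ | $17$ | $11$ | $7$ |

## 6 Discussion

The results determine rates, and several steps remain before they can be used in practice. The contrast (3) needs no calibration, but the constants in the confidence radii are not explicit. The manifold is fitted by a search over $\mathcal M$, which is not an efficient algorithm. Local polynomial estimators [AL19] are a natural replacement. The candidate must also be independent of the data used to evaluate it.

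We have assumed that $M$ is smooth and has no boundary. Limited smoothness of the manifold may add further terms to $\tau_n$.

## Appendix: the geometric reduction

Chaubet and Divol [CD25] conjecture that not knowing a sufficiently smooth manifold costs nothing in spectral estimation. The following lemma gives this reduction in our setting.

Fix a sequence that is dense in $\mathcal M$ for the Hausdorff distance. Let $\hat M$ be its first element within distance $e^{-n}$ of every point of the first block. Let $\varphi$ be the nearest point projection onto $\hat M$.

**Lemma G.1.** *With probability $1-O(n^{-10})$, the following hold. The map $\varphi:M\to\hat M$ is a diffeomorphism. The remaining projected points have a density $p'$ such that $(\hat M,p')\in\mathcal P(s,CR)$. For every $\kappa$-dimensional $V\subset L^2(\hat M)$, the loss of $V$ for $(\hat M,p')$ and the loss of $V\circ\varphi$ for $(M,p)$ differ by $o(1/n)$. For admissible $V$, we also have $\operatorname{dist}(V\circ\varphi,V)=o(1/n)$ on $M$.*

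*Proof.* By a covering argument, the first block is $\epsilon$-dense in $M$, for $\epsilon=n^{-1/(2d)}$, with the stated probability. Then $M$ lies in the tube around $\hat M$ of half its reach, where $\varphi$ has bounded derivatives of every order.

Set $g=\varphi-\mathrm{id}$ on $M$. Interpolation between $C^0$ and $C^j$ gives
$$\|g\|_\infty\le e^{-n}+C\epsilon\|\nabla g\|_\infty\le e^{-n}+C_j\epsilon\|g\|_\infty^{1-1/j}.$$
Thus $\|g\|_\infty\le2e^{-n}+(2C_j\epsilon)^j$ for all $j$. Interpolating again, every $C^j$ norm of $g$ is $O(n^{-B})$ for every $B$. Geodesic and Euclidean distances are uniformly comparable over $\mathcal M$, so $\varphi$ is an injective immersion. It is onto because $\hat M$ is connected.

The pulled-back metric and the Jacobian differ from the metric of $M$ and from $1$ by $O(n^{-B})$ in every $C^j$. This gives the bounds on $p'$. It also shows that the forms $\int p^2|\nabla u|^2$ and $\int pu^2$ change by a relative error $O(n^{-B})$. The eigenvalues change by $O(n^{-B})$ by the min-max principle. So does the eigenspace, by the contour formula (5) below and the resolvent identity from $H^{-1}$ to $H^1$.

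Finally, pull-back is an isometry of $L^2$ spaces up to multiplication by $1+O(n^{-B})$. For admissible $V$, it changes the spanning functions by $O(n^{A-B})$. Taking $B$ large proves the last two claims. ∎

## References

- [AL19] E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.
- [BM95] L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23, 1995.
- [BN13] A. Bull, R. Nickl. Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156, 2013.
- [BP26] E. Bae, W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.
- [CD25] Y. Chaubet, V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
- [CGM16] F. Chazal, I. Giulini, B. Michel. Data driven estimation of Laplace-Beltrami operator. *NIPS*, 2016.
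- [Div26] V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
- [DR23] N. Deo, T. Randrianarisoa. On adaptive confidence sets for the Wasserstein distances. *Bernoulli* 29, 2023.
- [GLV25] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace-Beltrami operators on manifolds. arXiv:2506.00171.
- [GM09] D. Geller, A. Mayeli. Besov spaces and frames on compact manifolds. *Indiana Univ. Math. J.* 58, 2009.
- [HAL07] M. Hein, J.-Y. Audibert, U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *JMLR* 8, 2007.
- [HL02] M. Hoffmann, O. Lepski. Random rates in anisotropic regression. *Ann. Statist.* 30, 2002.
- [IS03] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- [KL23] V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
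- [KP96] G. Kerkyacharian, D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 1996.
- [LGLS25] C. Li, N. García Trillos, H. Li, L. Suchan. Central limit theorems for the eigenvalues of graph Laplacians on data clouds. arXiv:2507.18803.
- [Pis12] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 2012.
- [RV06] J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 2006.
- [Tar90] L. Tartar. H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations. *Proc. Roy. Soc. Edinburgh A* 115, 1990.
- [Tay91] M. Taylor. *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser, 1991.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix: Proofs

Integrals are with respect to $\mu$ unless indicated. We use three classical facts. Their constants are uniform over $\mathcal M$, which is precompact in the smooth topology.

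**(F1) Spectral multipliers** [GM09]. The operators $S_K$ are uniformly bounded on $L^\infty$ and $L^2$. Their kernels satisfy
$$|S_K(x,y)|+K^{-1}|\nabla_xS_K(x,y)|\lesssim K^d,\qquad\int S_K(x,y)^2\,d\mu(y)\lesssim K^d.$$
The norm of $\mathcal C^s$ is equivalent to the usual one in charts. Also, $\operatorname{rank}Q_N\lesssim N^d$ and $\|Q_Ng\|_2\lesssim N^{-s}\|g\|_{\mathcal C^s}$.

**(F2) Elliptic estimates** [Tay91, Chapter 2]. Let $q$ be bounded in $\mathcal C^s$ and bounded below. Let $z$ range over a bounded set, at distance bounded below from the spectrum of $L_q$. Then $g\mapsto-\operatorname{div}(q^2\nabla g)-zqg$ has a uniformly bounded inverse from $W^{-1,t}$ to $W^{1,t}$, for each $1<t<\infty$. The solution with right-hand side $g_0+\operatorname{div}G$ has $\mathcal C^{1+s}$ norm $\lesssim\|g_0\|_{\mathcal C^s}+\|G\|_{\mathcal C^s}$. Normalized eigenfunctions with bounded eigenvalue are bounded in $\mathcal C^{1+s}$.

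**(F3) The little Grothendieck theorem** [Pis12, Section 5]. If $B$ is a bounded linear map from $C(M)$ to a Hilbert space, there is a probability measure $\nu$ such that $\|Bg\|^2\le\frac\pi2\|B\|^2\int g^2d\nu$ for all $g$.

It follows that, for a bounded Hilbert-valued multilinear map $B$ and independent random continuous functions $Y_i$,
$$\mathbb E\|B(Y_1,\dots,Y_j)\|^2\le(\pi/2)^j\|B\|^2\prod_i\sup_x\mathbb EY_i(x)^2. \tag{4}$$
For $j=1$, take expectations in (F3). For the induction step, apply that case to $g\mapsto B(g,Y_2,\dots,Y_j)$, with values in the Hilbert space of square integrable random vectors.

### A.1 Perturbation of the eigenspace

**Lemma A.1.** *Let $q$ satisfy (1), and define $F$ around $q$ as in Section 2.1. Fix $\beta\in(0,1/4)$. Then $F$ extends to a bounded holomorphic map from a ball of $C(M;\mathbb C)$ of fixed radius to $(H^1)^\kappa$. For each fixed $j$,*
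$$\|T_j(g_1,\dots,g_j)\|_{H^1}\lesssim\prod_i\|g_i\|_\infty,\qquad \|T_j(g_1,\dots,g_j)\|_{H^{1-\beta}}\lesssim\|g_1\|_2\prod_{i\ge2}\|g_i\|_\infty.$$
*Moreover, $\|T_1g\|_{H^1}\lesssim\|g\|_2$ and $\|T_1g\|_{\mathcal C^{1+s}}\lesssim\|g\|_{\mathcal C^s}$. If $\kappa=1$, the map $\delta\mapsto\lambda_k(q+\delta)$ is also bounded and holomorphic. Its Taylor coefficients satisfy the two displayed bounds, with absolute values on the left.*

*Proof.* Choose a circle $\Gamma$ enclosing exactly the $\kappa$ selected eigenvalues, at distance at least $1/(2R)$ from the spectrum. Put
$$\mathcal A_{\delta,z}g=-\operatorname{div}((q+\delta)^2\nabla g)-z(q+\delta)g.$$
Let $t_1=d/\beta$ and $1/t_2=1/2+1/t_1$. By (F2) and a Neumann series, $\mathcal A_{\delta,z}^{-1}:W^{-1,t}\to W^{1,t}$ is bounded and holomorphic for small $\|\delta\|_\infty$, for $z\in\Gamma$ and $t\in\{t_1,t_2\}$. Set
$$g_{b,z}=\mathcal A_{\delta,z}^{-1}((q+\delta)e_b),\qquad v_b=-\frac1{2\pi i}\oint_\Gamma g_{b,z}\,dz. \tag{5}$$
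For real $\delta$, the min-max principle shows that $\Gamma$ still isolates the same indices. Thus $v_b$ is the spectral projection of $e_b$ onto $E(q+\delta)$.

The matrix $G=(\int e_av_b)_{a,b}$ is close to the identity. Put $w=vG^{-1}$, so that $F=w-e$. This map is bounded and holomorphic in $W^{1,t_1}\subset H^1$.

Differentiation in a direction $\eta$ gives
$$Dg_{b,z}[\eta]=\mathcal A_{\delta,z}^{-1}\Big(\eta(e_b+zg_{b,z})+\operatorname{div}\big(2(q+\delta)\eta\nabla g_{b,z}\big)\Big).$$
By Hölder's inequality, $\|DF(\delta)\eta\|_{W^{1,t_2}}\lesssim\|\eta\|_2$ throughout the ball. Since $W^{1,t_2}\subset H^{1-\beta}$, Cauchy's inequalities for $F$ and $DF$ give the displayed bounds.

At $\delta=0$, the function $g_{b,z}$ belongs to $E(q)$, so it is bounded in $\mathcal C^{1+s}$. Also $T_1=\Pi_{E(q)^\perp}Dv$. The two further bounds on $T_1$ follow from (F2).

If $\kappa=1$, then
$$\lambda_k(q+\delta)=\frac{\int(q+\delta)^2\nabla w\cdot\nabla w}{\int(q+\delta)w^2}.$$
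Its derivative in the direction $\eta$ is $O(\|\eta\|_2)$, because $t_1\ge4$ and $1/t_1+1/t_2\le1$. Cauchy's inequalities apply again. ∎

### A.2 Proof of Proposition 4.1

**The pilot.** Put $\epsilon_n=(\log n/n)^{s/(2s+d)}$ and $\delta=p-\hat p$. Bernstein's inequality on a net of polynomial size, together with (F1), gives $\|\hat p-\mathbb E\hat p\|_\infty\lesssim\epsilon_n$ with probability $1-O(n^{-10})$. This difference has frequencies at most $\epsilon_n^{-1/s}$, so its $\mathcal C^s$ norm is bounded. Hence
$$\|\delta\|_\infty\lesssim\epsilon_n,\qquad\|\delta\|_{\mathcal C^s}\lesssim1,$$
and $\hat p$ satisfies (1) with a larger $R$. We condition on such a pilot and take $\beta=\min(s,1)/5$. We will use
$$n^{-s/d}\le\epsilon_n,\qquad\epsilon_n^2\lesssim N_t^{-s},\qquad n^2=N_t^{4s+d}. \tag{6}$$

**Bias.** Write $\delta_K=S_K\delta$. By independence,
$$\mathbb EU_j(K)=T_j(\delta_K,\dots,\delta_K)+jT_j(\delta_{n^2}-\delta_K,\delta_K,\dots,\delta_K).$$
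Up to an error $O(n^{-2s})$, this omits from $T_j(\delta,\dots,\delta)$ only the terms with at least two factors $\delta-\delta_K$. Therefore, for $j=2,3$,
$$\|\mathbb EU_j(K)-T_j(\delta,\dots,\delta)\|_{H^1}\lesssim K^{-2s}\epsilon_n^{j-2}+n^{-2s}.$$
The bias of $U_1$ is $O(n^{-2s})$ in $H^1$, and the Taylor remainder after order three is $O(\epsilon_n^4)$. By (6) and $K_N\le N_t$, each of $n^{-2s}$, $\epsilon_n^4$ and $(K_N')^{-2s}\epsilon_n$ is $O(K_N^{-2s})$. So the bias in band $N$ is $O(N^{-1}K_N^{-2s})$.

In the bands above $\bar N$, the term $T_1\delta$ contributes $O(\bar N^{-1-s})$, by its $\mathcal C^{1+s}$ bound. The rest of $f$ contributes $O(\bar N^{-1}\epsilon_n^2)$, which is no larger because $\bar N\le N_t$. Thus
$$\|\mathbb Ef[\bar N,\gamma]-f\|^2\lesssim\bar N^{-2s-2}+\sum_{N\le\bar N}N^{-2}K_N^{-4s}. \tag{7}$$

**Covariance.** If $S$ is one of the smoothing operators occurring in $U_j$, then for $g\in L^2$,
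$$\operatorname{Var}\langle g,SP_i\rangle\le R\|Sg\|_2^2/n\lesssim\|g\|_2^2/n. \tag{8}$$
Since $T_1:L^2\to H^1$ is bounded, the covariance of $\sum_{N\le\bar N}Q_NU_1$ satisfies
$$\Sigma_{\rm lin}\le\frac Cn\sum_{N\le\bar N}N^{-2}Q_N. \tag{9}$$

Let $e$ be a unit vector in band $N$. By Lemma A.1,
$$\langle e,T_j(g_1,\dots,g_j)\rangle=\langle g_1,B(g_2,\dots,g_j)\rangle,$$
where $B:C(M)^{j-1}\to L^2$ has norm $\lesssim N^{\beta-1}$. Call $Y_1,\dots,Y_j$ the arguments of $T_j$ in $U_j(K)$. Then
$$U_j-\mathbb EU_j=\sum_{i=1}^jT_j(\mathbb EY_1,\dots,\mathbb EY_{i-1},Y_i-\mathbb EY_i,Y_{i+1},\dots,Y_j).$$
In each term, use symmetry to put the centered argument first. Apply (8) to it conditionally on the others, and then apply (4). We have $\|\mathbb EY_i\|_\infty\lesssim\epsilon_n$ for all $i$, and $\sup_x\mathbb EY_i(x)^2\lesssim\epsilon_n^2+K^d/n$ for $i\ge2$. Hence
$$\operatorname{Var}\langle e,U_j(K)\rangle\lesssim N^{2\beta-2}n^{-1}(\epsilon_n^2+K^d/n)^{j-1}.$$
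Note that $(K_N')^{2d}/n^2=K_N^d/n$ and $N^{2\beta}\epsilon_n^2\lesssim N_t^{-s/2}$. The covariance $\Sigma_N$ of $Q_N(U_2(K_N)+U_3(K'_N))$ therefore has rank $\lesssim N^d$ and
$$\|\Sigma_N\|_{op}\lesssim\frac{N_t^{-s/2}}{nN^2}+N^{2\beta-2}\frac{K_N^d}{n^2}. \tag{10}$$
The final projection in (2) increases none of the norms considered here.

**Proof of (i).** In this case $K_N^{4s+d}=n^2/N^d$, so $K_N=N_e$ at $N=N_e$. Adding (7) to the traces of (9) and (10) gives
$$\mathbb E\|\hat f-f\|^2\lesssim N_e^{-2s-2}+\frac{N_e^{d-2}}n+\sum_{N\le N_e}N^{2\beta-2}K_N^{-4s}.$$
The first two terms are equal. The sum is geometric. If its terms decrease, it is $O(N_t^{-4s})$. Otherwise it is $O(N_e^{2\beta-2-4s}\log n)=o(N_e^{-2s-2})$. Bounded changes of the cut-offs affect only constants.

**Proof of (ii).** Now (7) becomes
$$\|\mathbb E\tilde f-f\|^2\lesssim N_t^{-2s-2}+N_t^{-4s}\sum_{N\le N_t}N^{2s-2-4s/d}\lesssim N_t^{-2s-2}+N_t^{-4s}\lesssim\tau_n(s)^2.$$
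By (9),
$$\|\Sigma_{\rm lin}\|_{HS}\lesssim n^{-1}\Big(\sum_{N\le N_t}N^{d-4}\Big)^{1/2}.$$
This is of order $1/n$ for $d=3$, of order $\sqrt{\log n}/n$ for $d=4$, and of order $N_t^{-2s-2}$ for $d\ge5$.

For independent copies $Z,Z'$ of a centered vector, $\|\operatorname{Cov}Z\|_{HS}$ is the $L^2$ norm of $\langle Z,Z'\rangle$. This inner product is a sum over the orthogonal bands. By the triangle inequality and (10), the covariance $\Sigma_{\rm nl}$ of the nonlinear part satisfies
$$\|\Sigma_{\rm nl}\|_{HS}\le\sum_N\|\Sigma_N\|_{HS}\lesssim\frac{N_t^{-s/2}}n\sum_{N\le N_t}N^{d/2-2}+N_t^{-4s}\sum_NN^{2\beta-1}\lesssim\tau_n(s)^2.$$
The covariance of the sum of the two parts is at most $2\Sigma_{\rm lin}+2\Sigma_{\rm nl}$, which proves (ii). ∎

### A.3 The effect of small oscillations

Fix a smooth interior point $(M,p_0)$, and define $F$ around $p_0$. Choose $e_1=u$ to be an eigenfunction, with eigenvalue $\lambda>0$. Take a point $x_0$ with $\nabla u(x_0)\ne0$, and normal coordinates at $x_0$ whose first axis points along this gradient. Write $d\mu=J\,dx$.

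Choose $\chi\in C_c^\infty((0,1)^d)$ such that
$$\int(\partial_1\chi)^2dx=1,\qquad\int|\nabla\chi|^2dx\le2.$$
A normalized bump that oscillates fast enough in $x_1$ has this property.

Let $O$ be a small coordinate cube around $x_0$. For dyadic $N$, let $I_N$ index the cubes $(i+[0,1]^d)/N$, $i\in\mathbb Z^d$, contained in $O$. For $\zeta\in[-2,2]^{I_N}$, put
$$\chi_\zeta(x)=N^{-1}\sum_i\zeta_i\chi(Nx-i),\qquad\eta_\zeta=\partial_1\chi_\zeta/J.$$
Then $|I_N|\asymp N^d$ for large $N$, $\int\eta_\zeta=0$, and
$$\|\eta_\zeta\|_\infty\lesssim1,\quad\|\eta_\zeta\|_{\mathcal C^s}\lesssim N^s,\quad\|\eta_\zeta\|_{H^{-1}}\lesssim N^{-1},\quad\|\chi_\zeta\|_{H^j}\lesssim N^{j-1}\quad(j=0,1,2).$$

**Lemma A.2.** *There are $O$, $N_0$ and $a_0$ such that the following hold for $N\ge N_0$, $0<a\le a_0$ and every $\omega\in\{-1,1\}^{I_N}$.*

*(a) If $\omega'=0$, or if $\omega'$ is a sign vector differing from $\omega$ in at least $|I_N|/8$ places, then $\|F(a\eta_\omega)-F(a\eta_{\omega'})\|\gtrsim a/N$.*

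*(b) $\|F(a\eta_\omega)\|\gtrsim a^2$.*

*(c) If $\kappa=1$, then*
$$|\lambda_k(p_0+a\eta_\omega)-\lambda|\ge ca^2-Ca\Big(\Big|\int\eta_\omega p_0|\nabla u|^2\Big|+\Big|\int\eta_\omega u^2\Big|\Big).$$

*Proof.* For $p=p_0+\delta$, write $w_b=e_b+F_b(\delta)$ and $w=w_1$. Since $E(p)$ is invariant under $L_p$,
$$\int p^2\nabla w\cdot\nabla\phi=\sum_bc_b(\delta)\int pw_b\phi\qquad\text{for all }\phi\in H^1. \tag{11}$$
Testing against the $w_b$ shows that the coefficients $c_b$ are bounded and holomorphic near $0$. Let $f_\zeta$ be the first component of $T_1\eta_\zeta$. Differentiating (11) at $0$ gives
$$\int p_0^2\nabla f_\zeta\cdot\nabla\phi=-2\int p_0\eta_\zeta\nabla u\cdot\nabla\phi+O(\|\phi\|_2). \tag{12}$$

Put $m_\zeta=N^{-d}\sum_i\zeta_i^2$, $b_0=|\nabla u(x_0)|$ and $q_0=p_0(x_0)$. By continuity of the coefficients, we can fix $O$ so small that, for all $N$ and $\zeta$,
$$\int p_0\eta_\zeta\nabla u\cdot\nabla\chi_\zeta\ge0.99\,q_0b_0m_\zeta,\quad\int p_0^2|\nabla\chi_\zeta|^2\le2.02\,q_0^2m_\zeta,\quad\int\eta_\zeta^2|\nabla u|^2\le1.01\,b_0^2m_\zeta. \tag{13}$$

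For (a), take $\zeta=\omega-\omega'$, so that $m_\zeta\gtrsim1$. The function $g=F_1(a\eta_\omega)-F_1(a\eta_{\omega'})$ equals $af_\zeta+O(a^2)$ in $H^1$. By (12), (13) and integration by parts, for small $a$ and large $N$,
$$a\lesssim\Big|\int p_0^2\nabla g\cdot\nabla\chi_\zeta\Big|\lesssim\|g\|_2\|\chi_\zeta\|_{H^2}\lesssim N\|g\|_2.$$

For (b) and (c), apply (12) with $\phi=\chi_\omega$, then Cauchy–Schwarz and (13). For large $N$ this gives
$$\int p_0^2|\nabla f_\omega|^2\ge1.9\,b_0^2m_\omega.$$
Also $\|f_\omega\|_2\to0$ uniformly in $\omega$ as $N\to\infty$, because $T_1$ is compact on $L^2$ and $\eta_\omega\to0$ weakly.

Let $p=p_0+a\eta_\omega$ and
$$\mathcal D=\int(p^2-p_0^2)\nabla w\cdot\nabla u.$$
Expand $w=u+af_\omega+O(a^2)$ in $H^1$, and use (12) with $\phi=f_\omega$. As $N\to\infty$ and $a\to0$,
$$\mathcal D-2a\int p_0\eta_\omega|\nabla u|^2=a^2\Big(\int\eta_\omega^2|\nabla u|^2-\int p_0^2|\nabla f_\omega|^2+o(1)\Big)\le-ca^2. \tag{14}$$

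To prove (b), fix a smooth $\phi$ that equals $u$ on $O$ and satisfies $\int p_0e_b\phi=0$ for all $b$. Such a function exists because the $e_b$ are linearly independent outside $\bar O$ when $O$ is small. We have $\int p_0^2\nabla u\cdot\nabla\phi=0$, and (11) gives
$$\mathcal D=\sum_bc_b\int pw_b\phi-\int p_0^2\nabla w\cdot\nabla\phi=O\big(a/N+\|F(a\eta_\omega)\|\big).$$
The linear term in (14) is also $O(a/N)$. Thus $a^2\lesssim a/N+\|F(a\eta_\omega)\|$. By (a) with $\omega'=0$, the term $a/N$ is itself $\lesssim\|F(a\eta_\omega)\|$.

To prove (c), take $\phi=u$ in (11):
$$(\lambda_k(p)-\lambda)\int p_0wu=\mathcal D-a\lambda_k(p)\int\eta_\omega wu.$$
Since $\|w-u\|_2\le a\|f_\omega\|_2+Ca^2=o(a)$, the claim follows from (14). ∎

### A.4 Proof of Proposition 4.2

Consider $p_\omega=p_0+\sum_i\omega_i\psi_i$, with independent uniform signs and $\int\psi_i=0$. Put $G_{ij}=\int\psi_i\psi_j/p_0$. If $n^2\|G\|_{HS}^2\le1/2$, the chi-square divergence $D$ of the mixture from the law under $p_0$ satisfies
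$$1+D=\mathbb E(1+\omega^TG\omega')^n\le\mathbb Ee^{n\omega^TG\omega'}\le\det(I-n^2G^2)^{-1/2}\le e^{n^2\|G\|_{HS}^2}.$$
Here $\omega'$ is an independent copy of $\omega$. The middle inequality replaces each sign vector in turn by a standard Gaussian vector, using $\cosh x\le e^{x^2/2}$.

In each construction below, $n^2\|G\|_{HS}^2\lesssim c_0^4$ and $\|p_\omega-p_0\|_{\mathcal C^s}\lesssim c_0$. For a small constant $c_0$, the densities therefore belong to the model and the total variation is at most $t$. Recall that $\operatorname{dist}(E(p),E(p_0))\asymp\|F(p-p_0)\|$ near $p_0$.

*First term of $\tau_n$.* Take $p_\omega=p_0+a\eta_\omega$, with $N\asymp N_t$ and $a=c_0N^{-s}$. Then $G$ is diagonal, and
$$n^2\|G\|^2_{HS}\lesssim n^2a^4N^{-d}\lesssim c_0^4.$$
Lemma A.2(a,b) gives separation $\gtrsim N_t^{-s-1}+N_t^{-2s}$.

*The term $n^{-1/2}$.* Take $N=N_0$ and $a=c_0n^{-1/2}$, and use Lemma A.2(a).

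*The logarithm for $d=4$.* Use all dyadic $N$ between $N_0$ and $n^{1/(8s+8)}$. There are $l\asymp\log n$ of them. Let $\delta$ be the sum of the corresponding perturbations, with independent signs and amplitudes
$$a_N=c_0Nn^{-1/2}l^{-1/4}.$$
The functions $N^2(\partial_1\chi)(Nx-i)$, over all $N$ and $i$, have a bounded Gram operator. This follows from Schur's test, since overlapping functions at scales $N\le N'$ have inner product $O((N/N')^3)$. Hence
$$n^2\|G\|_{HS}^2\lesssim n^2\sum_NN^4(a_NN^{-2})^4=c_0^4.$$

Letting $a\to0$ in Lemma A.2(a) gives $\|T_1\eta_\omega\|\gtrsim1/N$. Therefore
$$\mathbb E\|T_1\delta\|^2\gtrsim\sum_Na_N^2/N^2=c_0^2\sqrt l/n.$$
Now $\|T_1\delta\|^2$ is a nonnegative quadratic form in the signs. Its matrix has operator norm $\lesssim\max_Na_N^2N^{-4}\lesssim1/(n\sqrt l)$. Its variance is at most twice this norm times its mean, so it concentrates around its mean. Finally, $\|\delta\|_{\mathcal C^s}\to0$ and
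$$\|F(\delta)-T_1\delta\|\lesssim\|\delta\|_\infty^2=o(n^{-1/2}).$$
This gives separation $\gtrsim n^{-1/2}(\log n)^{1/4}$ with probability $1-o(1)$. Choosing the construction with the largest separation proves the claim for eigenspaces.

*Eigenvalues.* If $s<d/4$, use the first construction. The two integrals in Lemma A.2(c) are centered, with variance $O(N^{-d})=o(a^2)$. The separation is thus $\gtrsim a^2$ with probability $1-o(1)$.

If $s\ge d/4$, differentiate the Rayleigh quotient. The derivative of $\lambda_k$ in a direction $\psi$ is
$$\frac{\int\psi\,(2p_0|\nabla u|^2-\lambda u^2)}{\int p_0u^2}.$$
The function in parentheses is negative at a maximum of $|u|$ and nonnegative at a zero of $u$, so it is not constant. The derivative is therefore nonzero for some smooth $\psi$ of integral zero. The two densities $p_0\pm c_0n^{-1/2}\psi$ give the claim. ∎

### A.5 Proofs of Theorems 3.2, 3.3 and 3.5

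**Lower bound in Theorem 3.2.** The term $n^{-4s/(4s+d)}\le\tau_n(s)$ follows from Proposition 4.2.

For $r_n(s)$, take $N\asymp N_e$ and $a=c_0N^{-s}$. The Varshamov–Gilbert bound [Tsy09] provides at least $2^{|I_N|/8}$ sign vectors at mutual Hamming distance at least $|I_N|/8$. By Lemma A.2(a), the corresponding eigenspaces are separated by a multiple of $a/N\asymp r_n(s)$. The Kullback divergences of the sample laws from the law under $p_0$ are $\lesssim na^2\lesssim c_0^2|I_N|$. For small $c_0$, Fano's inequality gives, for every estimator $\hat V$,
$$\max_\omega\mathbb P_\omega\big(\ell(\hat V)\ge c\,r_n(s)\big)\ge3/4. \tag{15}$$

**Proof of Theorem 3.3(i).** Write $\tau=\tau_n(s_0)$. Let $\mathcal N$ consist of the numbers $N=2^{-j}n^{1/(2s_0+d)}$, $j\ge0$, such that
$$N\ge\max\{\log n,\ n^{1/(2\bar s+d)}\}.$$
For each of them, define $s_N$ by $N=n^{1/(2s_N+d)}$. Compute $V_N=\hat E_{s_N}$ on the four blocks not used by $\hat\ell_{s_0}$, with the same fitted manifold. Put
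$$\operatorname{pen}(N)=b\Big(\sqrt{N^{d-2}/n}+\tau\Big),\qquad\hat\rho=\frac1n+\min_{N\in\mathcal N}\big\{\hat\ell_{s_0}(V_N)+\operatorname{pen}(N)\big\}.$$
Let $\hat V$ be a minimizing $V_N$, composed with $\varphi$.

If $\bar s=s_0$, there is only one candidate. Otherwise, the numbers $\sqrt{N^{d-2}/n}$ form a geometric sequence, which is bounded below by $c\tau$ by the definitions of $\bar s$ and $\mathcal N$. In both cases,
$$\sum_{N\in\mathcal N}\frac{\tau}{\operatorname{pen}(N)}\lesssim\frac1b.$$
On the fitted manifold, the proof of Theorem 3.1 needs no admissibility. Apply it to each $V_N$ separately, and use Markov's inequality and Lemma G.1. This proves honesty when $b$ is a large enough multiple of $1/\alpha$.

Suppose now that $(M,p)$ also belongs to $\mathcal P(s,R)$, and put $s'=\min(s,\bar s)$. Some $N\in\mathcal N$ is within a factor $2$ of $n^{1/(2s'+d)}$. Then $|s_N-s'|\lesssim1/\log n$, so all the cut-offs defining $V_N$ are within bounded factors of those for $s'$. Proposition 4.1(i) and Theorem 3.1 give
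$$\mathbb E\hat\rho\lesssim r_n(s')+n^{-4s'/(4s'+d)}+\tau\lesssim r_n(s)+\tau.$$
The last step uses $s'\ge s_0$, and $r_n(\bar s)\le\tau$ when $\bar s$ is finite.

**Proof of Theorem 3.3(ii).** Apply Proposition 4.2 with smoothness $s_0$ and $t<1-2\alpha$. By honesty and the triangle inequality, the event
$$\operatorname{dist}(\hat V,E(p_0))+\hat\rho\ge c\tau_n(s_0)$$
has probability at least $1-\alpha-o(1)$ under the mixture. Under $p_0$, its probability is thus at least $1-\alpha-t-o(1)$. Honesty at $p_0$ then gives
$$\mathbb P_{p_0}\big(2\hat\rho\ge c\tau_n(s_0)\big)\ge1-2\alpha-t-o(1).$$
This proves the first claim.

At a common smooth interior point, the densities in (15) belong to both models when $c_0$ is small. For one of them, honesty forces $\mathbb P(\hat\rho\ge c\,r_n(s))\ge3/4-\alpha$. This proves the second claim.

**Proof of Theorem 3.5.** Take $s=s_0$. Define $U_1,U_2,U_3$ as in Section 2.1, using the Taylor coefficients of $\lambda_k$, and set
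$$\hat\lambda=\lambda_k(\hat p)+U_1+U_2(N_t)+U_3\big((N_tn^{1/d})^{1/2}\big).$$
By the last part of Lemma A.1, the computations of Section A.2 for the single band $N=1$ apply. Outside an event of probability $O(n^{-10})$, the conditional bias is $O(N_t^{-2s})$ and the conditional variance is $O(1/n+N_t^{-4s})$. Chebyshev's inequality and Lemma G.1 give the interval.

The lower bound follows from the eigenvalue prior of Proposition 4.2, by the argument used for Theorem 3.3(ii). ∎
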